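\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of asymptotic normality for a heavy-tailed
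mean estimator under random censoring}}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\medskip

\noindent Soltane, Meraghni and Necir [arXiv:1507.03178] estimate the mean of a
randomly censored heavy-tailed variable by attaching a fitted Pareto tail to the
Kaplan--Meier estimator. They derive asymptotic normality from weighted Brownian
bridge approximations. We give a short proof that uses no empirical process
theory. Up to its bias, the estimation error is asymptotically a single integral
against the compensated count of uncensored observations, and the normal limit
follows from Fubini's theorem and characteristic functions. The argument dispenses
with two of the original hypotheses and yields the asymptotic variance in closed
form.\medskip

\noindent\textbf{Keywords:} Counting process; Heavy tails; Hill estimator;
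Kaplan--Meier estimator; Mean estimation.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 62G20; 60F05.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider two independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ of
non-negative random variables (rv's), drawn from continuous cumulative
distribution functions (cdf's) $F$ and $G$. The data are the pairs
$Z_i:=\min(X_i,Y_i)$, $\delta_i:=\ind{X_i\le Y_i}$. Writing $\overline{K}:=1-K$
for a cdf $K$, the cdf $H$ of $Z_i$ satisfies $\Hb=\Fb\,\Gb$. Let $\RV_\rho$ be
the class of measurable, eventually positive functions $f$ with
$f(tx)/f(t)\to x^\rho$ as $t\to\infty$, for each $x>0$. Both tails are supposed
heavy:
\begin{equation}\label{first}
\Fb\in\RV_{-1/\gamma_1}\quad\text{and}\quad\Gb\in\RV_{-1/\gamma_2},
\qquad\gamma_1,\gamma_2>0.
\end{equation}
Then $\Hb\in\RV_{-1/\gamma}$, where $\gamma:=p\gamma_1$ and
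$p:=\gamma_2/(\gamma_1+\gamma_2)$. The quantity to be estimated is
$\mu:=\int_0^\infty\Fb(t)\,dt$, which is finite for $\gamma_1<1$.

Let $Z_{1:n}<\dots<Z_{n:n}$ be the ordered observations and $\delta_{[i:n]}$ the
indicator attached to $Z_{i:n}$. For $t<Z_{n:n}$, the estimator of \citet{KM58}
and its mass at $Z_{i:n}$ are
\[
\Fb_n(t):=\prod_{Z_{j:n}\le t}\Big(1-\frac{\delta_{[j:n]}}{n-j+1}\Big)
\quad\text{and}\quad
W_{i,n}:=\frac{\delta_{[i:n]}}{n-i+1}\,\Fb_n(Z_{i:n}-).
\]
Central limit theorems for the Kaplan--Meier mean were obtained by \citet{Gill83},
\citet{Stute95} and \citet{Akritas00}, under integrability conditions which fail
when
\begin{equation}\label{range}
\frac{\gamma_2}{1+2\gamma_2}<\gamma_1<1.
\end{equation}
For this range, \citet{SMN15} adapted the construction that \citet{Peng01} had
given for complete data. Take integers $k=k_n$ with
\begin{equation}\label{k}
1<k<n,\qquad k\to\infty,\qquad k/n\to0.
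\end{equation}
Put $T:=Z_{n-k:n}$ and $h:=\inf\{t:H(t)\ge1-k/n\}$, so that $\Hb(h)=k/n$ and
$h\to\infty$. The censored Hill estimator of \citet{BGDF07} and \citet{EFG08} is
$\widehat\gamma_1:=\widehat\gamma^H/\widehat p$, where
\[
\widehat\gamma^H:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{T}
\quad\text{and}\quad
\widehat p:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]}.
\]
On the event $\{\widehat\gamma^H<\widehat p\}$, whose probability will be seen to
tend to one, the estimator of \citet{SMN15} is
\begin{equation}\label{muhat}
\widehat\mu:=\sum_{i=2}^{n-k}W_{i,n}Z_{i:n}+\frac{T\,\Fb_n(T)}{1-\widehat\gamma_1}.
\end{equation}

Their proof of its asymptotic normality is the only one we know of. It rests on
the Kaplan--Meier expansion of \citet{C96}, on the weighted Brownian bridge
approximation of \citet{CCHM86} and a variant of it for increments, and on the
Gaussian approximations to $\widehat\gamma_1$ and $T$ of \citet{BMN15}. The mean
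is split at $h$, the error is divided into twelve terms, and the resulting
correlated Gaussian integrals are then recombined.

None of these approximations is needed. We split the mean at the random point $T$,
so that only the consistency of $T$ matters. Below $T$, the error is exactly an
integral against $M$, the count of uncensored observations minus its compensator.
Above $T$, the combination $\widehat\gamma^H-\gamma_1\widehat p$ is exactly an
increment of the same $M$ plus a bias term, so the separate limit laws of
$\widehat\gamma^H$ and $\widehat p$ never appear. The two pieces occupy disjoint
intervals, and their variances add.

The tools are classical. The process $M$ comes from \citet{Aalen78}, and identity
\eqref{dQ} below from \citet{AJ78} and \citet{Gill80}. Its application to the mean
is due to \citet{Gill83}, the earlier work closest to ours in method. The statistic
$1/\widehat\gamma_1$ is an occurrence/exposure rate on the logarithmic scale, and
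treating such rates through $M$ is standard in parametric models \citep{Borgan84}.
Martingale representations up to an intermediate order statistic also serve in the
consistency proofs of \citet{BH26}. Our contribution is to continue Gill's integral
across the threshold so that it absorbs the tail estimator, and to draw from this a
proof from first principles.

Section \ref{sec2} contains the theorem and Section \ref{sec3} its proof. The
auxiliary statements are proved in the Appendix. As the estimator is unchanged, we
refer to \citet{SMN15} for simulations.

\section{\textbf{Main results}}\label{sec2}

\noindent A second-order condition is required of $F$ only. Suppose that, for some
$\tau_1<0$ and some function $A_1(t)\to0$ of eventually constant sign,
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{\Fb(tx)/\Fb(t)-x^{-1/\gamma_1}}{A_1(t)}
=x^{-1/\gamma_1}\,\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1},\qquad x>0.
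\end{equation}
Note that the left inequality in \eqref{range} is equivalent to
\[
\kappa:=1/p-2(1-\gamma_1)>0.
\]

\begin{theorem}\label{Theo}
Let \eqref{first}, \eqref{range}, \eqref{k} and \eqref{second} hold, and let
$\sqrt kA_1(h)\to\lambda_1\in\mathbb R$. Then
\[
\frac{\sqrt k\,(\widehat\mu-\mu)}{Z_{n-k:n}\Fb_n(Z_{n-k:n})}
\tod\mathcal N(m,\sigma^2),\quad\text{as }n\to\infty,
\]
where
\begin{align*}
m&:=\frac{\lambda_1}{(1-p\tau_1)(1-\gamma_1)^2}
-\frac{\lambda_1}{(1-\gamma_1)(1-\gamma_1-\tau_1)},\\
\sigma^2&:=\frac{\gamma_1^2}{\kappa(1-\gamma_1)^2}
+\frac{\gamma_1^2}{p(1-\gamma_1)^4}.
\end{align*}
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \citet{SMN15}, with the same $m$. That theorem also
assumes a second-order condition on $G$, with a rate function $A_2$, and that
$\sqrt k\,h\Fb(h)\to\infty$. The latter is a real restriction. If
$\tau_1>\gamma_1-1$, then $h\Fb(h)=o(|A_1(h)|)$ by Lemma \ref{LemRV}(i), so it
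excludes every $k$ with finite $\lambda_1$. An example is
$\Fb(t)=(1+t)^{-1/\gamma_1}$ with $\gamma_1<1/2$. Nor do we need the condition
$\sqrt kA_2(h)=O(1)$, under which Theorem 2.1 of \citet{BMN15}, used in the
original proof, gives its Gaussian approximations.
\end{remark}

\begin{remark}
\citet{SMN15} leave $\sigma^2$ unevaluated. It is consistently estimated by
inserting $\widehat\gamma_1$ and $\widehat p$ in the formula above. At $p=1$ the
formula becomes $\gamma_1^4/\{(1-\gamma_1)^4(2\gamma_1-1)\}$, which is the variance
of \citet{Peng01} in the present normalization.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent Below, $\int_s^t$ is a pathwise Stieltjes integral over $(s,t]$, an
integral without limits is over $(0,\infty)$, and $f_-(t):=f(t-)$. Let
$\Lambda:=-\log\Fb$ and
\[
R(t):=\sum_{i=1}^n\ind{Z_i\ge t},\qquad
N(t):=\sum_{i=1}^n\delta_i\ind{Z_i\le t},\qquad
dM:=dN-R\,d\Lambda.
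\]
Almost surely there are no ties, so $N$ has unit jumps. We call a jointly
measurable function $w$ of $t$ and the two samples \emph{predictable} if $w(t)$ is
determined by the values of $R$ on $[0,t]$ and of $N$ on $[0,t)$. One example is
$\ind{t\le T}=\ind{R(t)>k}$. Another is $Q_-$, where
\[
Q(t):=e^{\Lambda(t)}\prod_{s\le t}\Big(1-\frac{N(s)-N(s-)}{R(s)}\Big),
\]
the product running over the jumps of $N$. Almost surely, $Q=\Fb_n/\Fb$ on $[0,T]$.
At a jump of $N$ the process $Q$ is multiplied by $1-1/R$, and between jumps
$dQ=Q\,d\Lambda$. Thus
\begin{equation}\label{dQ}
Q(0)=1\quad\text{and}\quad dQ=-\frac{Q_-}{R}\,dM\quad\text{on }(0,T].
\end{equation}
We also use the deterministic functions $\varphi$, $r$ and $b$ given by
\begin{equation}\label{functions}
\varphi(t):=\int_t^\infty\Fb(x)\,dx,\qquad
\frac{\varphi(t)}{t\Fb(t)}=\frac{\gamma_1}{1-\gamma_1}+r(t),\qquad
\log t=\gamma_1\Lambda(t)+c+b(t).
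\end{equation}
The constant $c$ is chosen so that $b(t)\to0$, as Lemma \ref{LemRV}(i) allows. For
an exact Pareto tail, $r$ and $b$ eventually vanish.

\subsection{Proof of Theorem \ref{Theo}}

\noindent\emph{Above the threshold.} Set
\[
P_n:=\frac1k\sum_{i=1}^k\{\Lambda(Z_{n-i+1:n})-\Lambda(T)\},\qquad
B_n:=\frac1k\sum_{i=1}^k\{b(Z_{n-i+1:n})-b(T)\},
\]
and $J_n:=k^{-1/2}\int_T^\infty dM$. We have $\int_T^\infty R\,d\Lambda=kP_n$ and
$\int_T^\infty dN=k\widehat p$. Together with the last relation in
\eqref{functions}, this gives
\begin{equation}\label{above}
\widehat p=P_n+J_n/\sqrt k\quad\text{and}\quad\widehat\gamma^H=\gamma_1P_n+B_n.
\end{equation}
Lemma \ref{LemM}(i) yields $\E J_n^2=\E\widehat p\le1$, and Proposition \ref{Prop2}
yields $P_n\toP p$ and $B_n\toP0$. Hence
$\widehat p-\widehat\gamma^H\toP p(1-\gamma_1)>0$, and $\widehat\mu$ is defined
with probability tending to one. When \eqref{above} is inserted in
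$\widehat\gamma^H-\gamma_1\widehat p$, the term $P_n$ cancels:
\begin{equation}\label{hill}
\frac{\widehat\gamma_1}{1-\widehat\gamma_1}-\frac{\gamma_1}{1-\gamma_1}
=\frac{\widehat\gamma^H-\gamma_1\widehat p}{(1-\gamma_1)(\widehat p-\widehat\gamma^H)}
=\frac{B_n-\gamma_1J_n/\sqrt k}{(1-\gamma_1)(\widehat p-\widehat\gamma^H)}.
\end{equation}

\medskip\noindent\emph{Below the threshold.} Summation by parts turns \eqref{muhat}
into
\[
\widehat\mu=\int_0^T\Fb_n(t)\,dt
+T\Fb_n(T)\Big\{\frac{\widehat\gamma_1}{1-\widehat\gamma_1}-\varepsilon_n\Big\},
\qquad\varepsilon_n:=\frac{\delta_{[1:n]}Z_{1:n}}{nT\Fb_n(T)}.
\]
Here $\varepsilon_n$ accounts for the term $i=1$ missing from \eqref{muhat}, and
$0\le\varepsilon_n\le1/k$ because $\Fb_n(T)\ge k/n$. Since $\varphi(0)=\mu$ and
$\varphi'=-\Fb$, integration by parts gives
\[
\int_0^T\Fb_n(t)\,dt-\mu=\int_0^T\varphi\,dQ-\varphi(T)Q(T),
\]
and $\varphi(T)Q(T)=T\Fb_n(T)\{\gamma_1/(1-\gamma_1)+r(T)\}$. Using \eqref{dQ} and
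\eqref{hill}, we reach the exact identity
\begin{equation}\label{exact}
\frac{\sqrt k\,(\widehat\mu-\mu)}{T\Fb_n(T)}
=-\frac{h\Fb(h)}{T\Fb_n(T)}\,I_n
+\frac{\sqrt kB_n-\gamma_1J_n}{(1-\gamma_1)(\widehat p-\widehat\gamma^H)}
-\sqrt k\,r(T)-\sqrt k\,\varepsilon_n,
\end{equation}
where
\[
I_n:=\frac{\sqrt k}{h\Fb(h)}\int_0^T\frac{\varphi\,Q_-}{R}\,dM.
\]
By Proposition \ref{Prop1}, $Q(T)\toP1$ and $f(T)/f(h)\toP1$ for every regularly
varying $f$. Therefore $h\Fb(h)/\{T\Fb_n(T)\}\toP1$. Moreover, by Lemma
\ref{LemRV}(i)--(ii) and Proposition \ref{Prop2},
\[
\sqrt k\,r(T)\toP\frac{\lambda_1}{(1-\gamma_1)(1-\gamma_1-\tau_1)}
\quad\text{and}\quad
\sqrt kB_n\toP\frac{p\lambda_1}{1-p\tau_1}.
\]
With $a:=\gamma_1/\{p(1-\gamma_1)^2\}$, identity \eqref{exact} thus becomes
\begin{equation}\label{linear}
\frac{\sqrt k\,(\widehat\mu-\mu)}{T\Fb_n(T)}=m-(1+\op)I_n-aJ_n+\op.
\end{equation}

\medskip\noindent\emph{The normal limit.} We have $I_n+aJ_n=\int w_n\,dM$ for the
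left-continuous predictable weight
\[
w_n(t):=\frac{\sqrt k}{h\Fb(h)}\,\frac{\varphi(t)Q(t-)}{R(t)}\quad(t\le T),
\qquad w_n(t):=\frac{a}{\sqrt k}\quad(t>T).
\]
Let us verify the two conditions of Lemma \ref{LemM}(ii). By Proposition
\ref{Prop1}, uniformly on $(0,T]$,
\[
R=(1+\op)\,n\Hb\quad\text{and}\quad
w_n=\frac{1+\op}{\sqrt k}\,\frac{\Hb(h)}{h\Fb(h)}\,\frac{\varphi}{\Hb}.
\]
The function $\varphi/\Hb$ is continuous on $[0,\infty)$ and belongs to
$\RV_{1+1/\gamma_2}$. By fact (R1) of the Appendix, its supremum over $(0,T]$ is
$(1+\op)\varphi(h)/\Hb(h)$. As $\varphi(h)/\{h\Fb(h)\}\to\gamma_1/(1-\gamma_1)$, we
get $\sup_t|w_n(t)|=O_{\PP}(k^{-1/2})$. Next, Lemma \ref{LemRV}(iii) gives
\begin{align*}
\int_0^Tw_n^2R\,d\Lambda
&=(1+\op)\frac{\Hb(h)}{\{h\Fb(h)\}^2}\int_0^T\frac{\varphi^2}{\Hb}\,d\Lambda\\
&=\frac{1+\op}{\kappa}\Big\{\frac{\varphi(h)}{h\Fb(h)}\Big\}^2
\toP\frac{\gamma_1^2}{\kappa(1-\gamma_1)^2},
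\end{align*}
while $\int_T^\infty w_n^2R\,d\Lambda=a^2P_n\toP a^2p$. These two limits add up to
$\sigma^2$, so $I_n+aJ_n\tod\mathcal N(0,\sigma^2)$. Since $J_n=O_{\PP}(1)$, it
follows that $I_n=O_{\PP}(1)$, and \eqref{linear} proves the theorem.\hfill$\Box$

\section{\textbf{Appendix}}

\noindent The assumptions of Theorem \ref{Theo} remain in force. We prove two laws
of large numbers and then two lemmas; the lemmas depend on neither proposition.
Three textbook facts on regular variation are used, with limits taken as
$t\to\infty$.

\begin{itemize}
\item[(R1)] If $f\in\RV_\rho$, then $f(tx)/f(t)\to x^\rho$ locally uniformly in
$x>0$. The convergence is uniform on $[1,\infty)$ if $\rho<0$, and on $(0,1]$ if
$\rho>0$ and $f$ is bounded on bounded intervals \citep[Theorem 1.5.2]{BGT87}.

\item[(R2)] If $f\in\RV_\rho$ is locally bounded on $[1,\infty)$ and $\rho>0$, then
$\int_1^tf(y)\,dy/y\sim f(t)/\rho$ \citep[Proposition 1.5.8]{BGT87}.

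\item[(R3)] Let $\ell$ be measurable, $A$ eventually of constant sign and $\rho<0$.
If $\{\ell(tx)-\ell(t)\}/A(t)\to x^\rho-1$ for all $x>0$, then $\ell$ has a finite
limit $c$, $\ell(t)-c\sim A(t)$ and $|A|\in\RV_\rho$ \citep[Theorem B.2.2]{deHF06}.
\end{itemize}

\noindent The first proposition is known in sharper forms \citep{Wellner78,C96}.
For our purpose, the stopping argument behind Kolmogorov's inequality is enough.

\begin{proposition}\label{Prop1}
We have
\[
\sup_{0\le t\le T}|Q(t)-1|\toP0\quad\text{and}\quad
\sup_{0<t\le T}\Big|\frac{R(t)}{n\Hb(t)}-1\Big|\toP0.
\]
Moreover, $T/h\toP1$, and $f(T)/f(h)\toP1$ for every regularly varying $f$.
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1$. Let $\nu$ be the first $t\le T$ with $|Q(t)-1|\ge\epsilon$, and
$\nu:=T$ if there is none. The indicator $\ind{t\le\nu}$ is predictable, and
$Q_-\le2$ on $(0,\nu]$. At the jumps of $N$ in $(0,T]$, the process $R$ takes
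distinct integer values exceeding $k$. By \eqref{dQ} and Lemma \ref{LemM}(i),
\[
\epsilon^2\,\PP\Big(\sup_{t\le T}|Q(t)-1|>\epsilon\Big)\le\E(Q(\nu)-1)^2
=\E\int_0^\nu\frac{Q_-^2}{R^2}\,dN\le\sum_{j>k}\frac4{j^2}\le\frac4k.
\]
Neither this bound nor Lemma \ref{LemM}(i) uses any property of $G$. We may
therefore apply it to the uncensored pairs $(Z_i,\infty)$ in place of $(X_i,Y_i)$.
Then $T$ is unchanged and $Q_-$ becomes $R/(n\Hb)$, which proves the second
assertion. Since $R(T)=k+1$, it follows that $\Hb(T)/\Hb(h)\toP1$. As $\Hb$ is
monotone and $\Hb((1\pm\epsilon)h)/\Hb(h)\to(1\pm\epsilon)^{-1/\gamma}\ne1$, we
obtain $T/h\toP1$. The last claim follows from (R1).
\end{proof}

\begin{proposition}\label{Prop2}
We have $P_n\toP p$ and $\sqrt kB_n\toP p\lambda_1/(1-p\tau_1)$.
\end{proposition}

\begin{proof}
Let $Z^{(t)}$ have the law of $Z_1$ given $Z_1>t$. Since $H$ is continuous, given
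$T=t$ the $k$ largest observations are distributed as an ordered sample of $k$
independent copies of $Z^{(t)}$ \citep[Chapter 2]{DN03}. Thus, given $T=t$ with $t$
large, $P_n$ and $1+B_n/b(T)$ are averages of $k$ independent copies of
\[
\xi_t:=\Lambda(Z^{(t)})-\Lambda(t)\quad\text{and}\quad\eta_t:=b(Z^{(t)})/b(t),
\]
respectively. As $t\to\infty$, $Z^{(t)}/t\tod e^{\gamma\zeta}$ with $\zeta$
standard exponential. By (R1) and Lemma \ref{LemRV}(i), $\xi_t\tod p\zeta$,
$\eta_t\tod e^{p\tau_1\zeta}$, and $0<\eta_t\le2$ for large $t$. Also
$0\le\xi_t\le\log\{\Hb(t)/\Hb(Z^{(t)})\}$, and the upper bound is standard
exponential. So both rv's have bounded second moments, and their means tend to $p$
and $1/(1-p\tau_1)$. Since $T\toP\infty$, Chebyshev's inequality conditionally on
$T$ gives
\[
P_n\toP p\quad\text{and}\quad\frac{B_n}{b(T)}\toP\frac{p\tau_1}{1-p\tau_1}.
\]
Finally, $\sqrt k\,b(T)\toP\lambda_1/\tau_1$ by Lemma \ref{LemRV}(i) and
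Proposition \ref{Prop1}.
\end{proof}

\noindent The next lemma is standard martingale theory. Part (ii) is a special case
of the theorem of \citet{Rebolledo80}, and we obtain it by the classical
exponential method \citep[see][Chapter VIII]{JS03}. In our setting both parts come
down to Fubini's theorem.

\begin{lemma}\label{LemM}
(i) If $w$ is bounded and predictable, then $\E\int w\,dM=0$. If it is also real,
then $\E(\int w\,dM)^2=\E\int w^2\,dN$.

\noindent(ii) Let $w_n$ be real, left-continuous and predictable. If
$\sup_t|w_n(t)|\toP0$ and $\int w_n^2R\,d\Lambda\toP s^2$ for a constant $s$, then
$\int w_n\,dM\tod\mathcal N(0,s^2)$.
\end{lemma}

\begin{proof}
(i) The total variation of $M$ is at most $V:=n+\sum_i\Lambda(X_i)$. The
$\Lambda(X_i)$ are standard exponential, so $\E V^2<\infty$. We prove the first
identity for any predictable $w$ bounded by a constant multiple of $V$.

Let $g_i(t)$ be the value of $w(t)\ind{Y_i\ge t}$ when $X_i$ is replaced by $t$.
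The process $g_i$ is independent of $X_i$. Moving $X_i$ within $[t,\infty)$ alters
neither $R$ on $[0,t]$ nor $N$ on $[0,t)$, so $g_i(t)=w(t)\ind{Y_i\ge t}$ for
$t\le X_i$. Hence
\[
\int w\,dM=\sum_{i=1}^n\Big\{g_i(X_i)-\int_0^{X_i}g_i\,d\Lambda\Big\}.
\]
Both terms in braces are integrable. Integrating out $X_i$ turns them into
$\int g_i\,dF$ and $\int g_i\Fb\,d\Lambda$, which are equal.

For the second identity, put $L(t):=\int_0^tw\,dM$. Integration by parts gives
$L(\infty)^2=2\int L_-w\,dM+\int w^2\,dN$, and the first identity applies to
$L_-w$.

(ii) As $w_n$ may be multiplied by any real constant, L\'evy's continuity theorem
reduces the claim to $\E\exp(\ii\int w_n\,dM)\to e^{-s^2/2}$. Replace $w_n(t)$ by
zero whenever $|w_n(t)|>1$ or $\int_0^tw_n^2R\,d\Lambda>s^2+1$. The resulting
process $v$ is predictable and equals $w_n$ with probability tending to one. It
satisfies $|v|\le1$ and $\int v^2R\,d\Lambda\le s^2+1$. Put
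\[
C(t):=\int_0^t(e^{\ii v}-1-\ii v)R\,d\Lambda\quad\text{and}\quad
D(t):=\exp\Big\{\ii\int_0^tv\,dM-C(t)\Big\}.
\]
Then $|C|\le(s^2+1)/2$, so $D$ is bounded. At a jump of $N$ it is multiplied by
$e^{\ii v}$, and between jumps $dD=-D(e^{\ii v}-1)R\,d\Lambda$. That is,
$dD=D_-(e^{\ii v}-1)\,dM$, and (i) yields $\E D(\infty)=1$. By Taylor's formula,
\[
\Big|C(\infty)+\frac12\int v^2R\,d\Lambda\Big|\le\frac{s^2+1}{6}\sup_t|w_n(t)|,
\]
so $C(\infty)\toP-s^2/2$. Bounded convergence now gives
\[
\Big|e^{s^2/2}\,\E\exp\Big(\ii\int v\,dM\Big)-1\Big|
\le\E\big|e^{s^2/2}-e^{-C(\infty)}\big|\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{LemRV}
The following hold as $t\to\infty$.

\noindent(i) The function $\log t-\gamma_1\Lambda(t)$ has a finite limit $c$. With
this $c$ in \eqref{functions}, $b(t)\sim A_1(t)/\tau_1$, and
$|A_1|\in\RV_{\tau_1/\gamma_1}$.

\noindent(ii) $r(t)\sim A_1(t)/\{(1-\gamma_1)(1-\gamma_1-\tau_1)\}$. In particular,
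$\varphi\in\RV_{1-1/\gamma_1}$.

\noindent(iii) $\int_0^t(\varphi^2/\Hb)\,d\Lambda\sim\varphi^2(t)/\{\kappa\Hb(t)\}$.
\end{lemma}

\begin{proof}
(i) Put $\ell(t):=\log t-\gamma_1\Lambda(t)$. By \eqref{second},
\[
\ell(tx)-\ell(t)=\gamma_1\log\frac{x^{1/\gamma_1}\Fb(tx)}{\Fb(t)}
=\frac{A_1(t)}{\tau_1}\{x^{\tau_1/\gamma_1}-1+o(1)\},
\]
and (R3) applies.

(ii) We have $\Fb(tx)/\Fb(t)=x^{-1/\gamma_1}\exp\{(b(tx)-b(t))/\gamma_1\}$. By (i)
and (R1), $|b(tx)-b(t)|\le|b(t)|$ for large $t$ and all $x\ge1$. The quotient in
\eqref{second} is therefore bounded on $[1,\infty)$ by a constant multiple of
$x^{-1/\gamma_1}$, which is integrable since $\gamma_1<1$. The integral of this
quotient over $[1,\infty)$ is $r(t)/A_1(t)$, so dominated convergence gives
\[
\frac{r(t)}{A_1(t)}\to\int_1^\infty x^{-1/\gamma_1}\,
\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}\,dx
=\frac1{(1-\gamma_1)(1-\gamma_1-\tau_1)}.
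\]

(iii) The function $f:=\varphi^2/\Hb$ is continuous on $[0,\infty)$ and regularly
varying with index $2-2/\gamma_1+1/\gamma=\kappa/\gamma_1$. Let
$U(y):=\inf\{t\ge0:\Lambda(t)\ge\log y\}$ for $y\ge1$. Since
$\Lambda(U(y))=\log y$, part (i) gives $U(y)\sim e^cy^{\gamma_1}$ and
$U(1/\Fb(t))\sim t$. Hence $f\circ U\in\RV_\kappa$ and $f(U(1/\Fb(t)))\sim f(t)$.
As $\kappa>0$, a change of variables and (R2) yield
\[
\int_0^tf\,d\Lambda=\int_1^{1/\Fb(t)}f(U(y))\,\frac{dy}{y}\sim\frac{f(t)}{\kappa}.
\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aalen(1978)]{Aalen78} Aalen, O.O. (1978). Nonparametric inference for a
family of counting processes. \emph{Ann. Statist.} \textbf{6}, 701--726.

\bibitem[Aalen and Johansen(1978)]{AJ78} Aalen, O.O. and Johansen, S. (1978). An
empirical transition matrix for non-homogeneous Markov chains based on censored
observations. \emph{Scand. J. Statist.} \textbf{5}, 141--150.

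\bibitem[Akritas(2000)]{Akritas00} Akritas, M.G. (2000). The central limit theorem
under censoring. \emph{Bernoulli} \textbf{6}, 1109--1120.

\bibitem[Beirlant et al.(2007)]{BGDF07} Beirlant, J., Guillou, A., Dierckx, G. and
Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme
quantiles under random censoring. \emph{Extremes} \textbf{10}, 151--174.

\bibitem[Bingham et al.(1987)]{BGT87} Bingham, N.H., Goldie, C.M. and Teugels, J.L.
(1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bladt and Henningsen(2026)]{BH26} Bladt, M. and Henningsen, T. (2026).
Censored heteroscedastic extremes. arXiv:2608.09736.

\bibitem[Borgan(1984)]{Borgan84} Borgan, \O. (1984). Maximum likelihood estimation
in parametric counting process models, with applications to censored failure time
data. \emph{Scand. J. Statist.} \textbf{11}, 1--16.

\bibitem[Brahimi et al.(2015)]{BMN15} Brahimi, B., Meraghni, D. and Necir, A.
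(2015). Gaussian approximation to the extreme value index estimator of a
heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.}
\textbf{24}, 266--279. arXiv:1302.1666.

\bibitem[Cs\"org\H{o} et al.(1986)]{CCHM86} Cs\"org\H{o}, M., Cs\"org\H{o}, S.,
Horv\'ath, L. and Mason, D.M. (1986). Weighted empirical and quantile processes.
\emph{Ann. Probab.} \textbf{14}, 31--85.

\bibitem[Cs\"org\H{o}(1996)]{C96} Cs\"org\H{o}, S. (1996). Universal Gaussian
approximations under random censorship. \emph{Ann. Statist.} \textbf{24},
2744--2778.

\bibitem[David and Nagaraja(2003)]{DN03} David, H.A. and Nagaraja, H.N. (2003).
\emph{Order Statistics}, 3rd ed. Wiley.

\bibitem[Einmahl et al.(2008)]{EFG08} Einmahl, J.H.J., Fils-Villetard, A. and
Guillou, A. (2008). Statistics of extremes under random censoring.
\emph{Bernoulli} \textbf{14}, 207--227.

\bibitem[Gill(1980)]{Gill80} Gill, R.D. (1980). \emph{Censoring and Stochastic
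Integrals}. Mathematical Centre Tracts 124, Amsterdam.

\bibitem[Gill(1983)]{Gill83} Gill, R.D. (1983). Large sample behaviour of the
product-limit estimator on the whole line. \emph{Ann. Statist.} \textbf{11},
49--58.

\bibitem[de Haan and Ferreira(2006)]{deHF06} de Haan, L. and Ferreira, A. (2006).
\emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Jacod and Shiryaev(2003)]{JS03} Jacod, J. and Shiryaev, A.N. (2003).
\emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Kaplan and Meier(1958)]{KM58} Kaplan, E.L. and Meier, P. (1958).
Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist.
Assoc.} \textbf{53}, 457--481.

\bibitem[Peng(2001)]{Peng01} Peng, L. (2001). Estimating the mean of a heavy tailed
distribution. \emph{Statist. Probab. Lett.} \textbf{52}, 255--264.

\bibitem[Rebolledo(1980)]{Rebolledo80} Rebolledo, R. (1980). Central limit theorems
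for local martingales. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{51}, 269--286.

\bibitem[Soltane et al.(2015)]{SMN15} Soltane, L., Meraghni, D. and Necir, A.
(2015). Estimating the mean of a heavy-tailed distribution under random censoring.
arXiv:1507.03178.

\bibitem[Stute(1995)]{Stute95} Stute, W. (1995). The central limit theorem under
random censorship. \emph{Ann. Statist.} \textbf{23}, 422--439.

\bibitem[Wellner(1978)]{Wellner78} Wellner, J.A. (1978). Limit theorems for the
ratio of the empirical distribution function to the true distribution function.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{45}, 73--88.

\end{thebibliography}

\end{document}
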